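# Lower bounds for a large-step predictor-corrector interior-point algorithm on every sufficient matrix with large handicap

Claude

*Autonomous unpublished manuscript*

**Keywords:** Predictor-corrector interior-point algorithm; Sufficient matrix; Handicap; Wide neighbourhood; Lower bound

**Abstract.** The iteration bounds of interior-point algorithms for sufficient linear complementarity problems grow with the handicap $\hat\kappa(M)$ of the matrix. Experiments suggest that for some matrices this dependence is not real. We ask whether such a matrix exists for the large-step predictor-corrector algorithm of Illés, Rigó and Török, which estimates the handicap by doubling. With exact arithmetic and exact line searches, and in the worst case over the remaining data, none does. For every sufficient matrix of order $n\ge3$ with $\hat\kappa(M)\ge Cn^3$, we find a right-hand side and a starting point in the wide neighbourhood from which halving the duality gap takes $\Omega(\hat\kappa(M)/n^2)$ iterations. The known upper bound is $O((1+\hat\kappa(M))n)$. If $\hat\kappa(M)\ge Cn^6$, a suitable start on the central path still costs $\Omega(\sqrt{\hat\kappa(M)}/n^2)$ iterations. On the usual test problem with Csizmadia's matrix, with $n\ge100$ and the published neighbourhood parameter, the exact algorithm needs $\Omega((3/2)^n/n)$ iterations, although polynomially many short steps suffice.

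## 1. Introduction

Sufficient matrices were introduced by Cottle, Pang and Venkateswaran [1] in the study of *linear complementarity problems* (LCPs). Kojima et al. [2] analysed *interior-point algorithms* (IPAs) for the classes $P_*(\kappa)$, and Väliaho [3] showed that the union of these classes is the class of sufficient matrices. The iteration bounds depend polynomially on the least admissible $\kappa$, called the *handicap* $\hat\kappa(M)$. De Klerk and E.-Nagy [4] observed that the handicap can be exponential in the size of the data. For Csizmadia's matrix it equals $2^{2n-8}-1/4$ when $n\ge4$, see [5].

Potra and Liu [6] proposed a *predictor-corrector* (PC) IPA that takes the longest possible steps in a wide neighbourhood of the central path. It doubles its estimate of the handicap whenever the corrector fails. Using the *algebraic equivalent transformation* (AET) of Darvay [7] with $\varphi(t)=\sqrt t$, Illés, Rigó and Török [8] obtained a method of the same type. Both methods halve the duality gap in $O((1+\hat\kappa(M))n)$ iterations.

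Reported iteration counts are much smaller than such bounds [8,9]. For Csizmadia's matrix of order 400, the count in [8] is 82, and the authors suggest looking for better bounds for special matrices. Better bounds have recently been found for other algorithms. E.-Nagy and Végh [10] replaced the handicap by its best value over all row scalings. Ma, Végh and Vladu [11] gave a short-step IPA that halves the gap in $O(n^{9/8}\sqrt{1+\hat\kappa(M)})$ iterations.

Lower bounds for IPAs were proved by Todd and Ye [12], Mut and Terlaky [13] and Allamigeon et al. [14], among others. They concern linear optimization problems constructed for the purpose. A constructed example can show that a bound is attained somewhere, but it says nothing about a given matrix.

We therefore ask the following question. *Is there any matrix with a large handicap on which the algorithm of [8] is always fast?* We have not found this question in the literature. We answer it in three steps, with constants that depend only on the neighbourhood parameter and on $\varphi$.

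1. For every sufficient matrix with $n\ge3$ and $\hat\kappa(M)\ge Cn^3$, some right-hand side and admissible starting point force $c\,\hat\kappa(M)/n^2$ iterations (Theorem 4.6). This holds for every smooth concave AET function. Hence the bounds of [6,8] are tight for each such matrix up to a factor $O(n^3)$, and the square-root dependence of [11] does not carry over.
2. For $\varphi(t)=t$ or $\sqrt t$, $n\ge3$ and $\hat\kappa(M)\ge Cn^6$, some right-hand side and start on the central path force $c\sqrt{\hat\kappa(M)}/n^2$ iterations. This remains true for all steplengths that keep the iterates in the neighbourhood after the first large step (Theorem 5.2).
3. The test problem of [8] is itself a bad instance. For $n=400$ the exact algorithm needs more than $10^{60}$ iterations (Corollary 6.2).

In the first two results we do not bound the encoding length of the right-hand side.

Section 2 describes the algorithm. Section 3 shows that every matrix with a large handicap contains, in the limit of scalings, a simple problem with two coupled pairs of variables. Sections 4, 5 and 6 prove the three results, and Section 7 lists open questions.

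Products, quotients and functions of vectors are taken componentwise. The all-one vector is $\mathbf e$, the Euclidean norm is $\|\cdot\|$, and $\bar a=\mathbf e^T\mathbf a/n$ is the mean of the entries of $\mathbf a$.

## 2. Sufficient matrices and the predictor-corrector algorithm

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors with
$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf{xs}=\mathbf 0 .$$

**Definition 2.1** (Kojima et al. [2]). Let $\kappa\ge0$. The matrix $M$ belongs to $P_*(\kappa)$ if every pair $(\mathbf y,\mathbf z)$ with $\mathbf z=M\mathbf y$ satisfies
$$\sum_{y_iz_i<0}|y_iz_i|\le(1+4\kappa)\sum_{y_iz_i>0}y_iz_i. \tag{2.1}$$
The least such $\kappa$ is the handicap $\hat\kappa(M)$. It is finite exactly when $M$ is sufficient [3].

We write $\mathbf w=\mathbf{xs}$ and $\mu=\bar w$. For $\alpha\in(0,1)$, the wide neighbourhood is
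$$\mathcal D(\alpha)=\{(\mathbf x,\mathbf s)>\mathbf 0:\ -M\mathbf x+\mathbf s=\mathbf q,\ \ \mathbf w\ge\alpha\mu\mathbf e\}.$$
Search directions solve
$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a. \tag{2.2}$$
The predictor uses $\mathbf a=-\mathbf w$. The additional factor 2 in [8] only rescales the steplength.

Throughout, $\varphi$ is concave and infinitely differentiable on $(0,\infty)$, with $\varphi'>0$. The corrector uses
$$\mathbf a=\mu\,p(\mathbf w/\mu),\qquad p(t)=\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}.$$
The function $p$ has the sign of $1-t$, and $p'(1)=-1$. Concavity gives $p(t)\le1-t$, so the corrector has $\bar a\le0$.

The successive estimates of the handicap enter only through numbers $\tau_0>\tau_1>\cdots$. We assume that $n\ge3$ and
$$\frac{1-\alpha}{30n}\le\tau_0\le\frac12,\qquad \frac32\le\frac{\tau_j}{\tau_{j+1}}\le2. \tag{2.3}$$

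**Algorithm PC.** Start from $(\mathbf x,\mathbf s)\in\mathcal D(\alpha)$ with $j=0$, and repeat the following iteration.

- *Predictor step.* Follow the predictor direction for as long as the segment stays in $\mathcal D((1-\tau_j)\alpha)$. Stop if the endpoint solves the LCP. If it lies in $\mathcal D(\alpha)$, accept it and end the iteration.
- *Corrector step.* Compute the corrector direction at the endpoint. Among the points of this ray that lie in $\mathcal D(\alpha)$, accept one with the smallest $\mu$.
- *Rejection.* If the ray misses $\mathcal D(\alpha)$, return to $(\mathbf x,\mathbf s)$ and increase $j$ by one.

Algorithm 2 of [8], with its steplengths (4.20) and (4.29), is the case
$$\varphi(t)=\sqrt t,\quad \alpha=\beta^2,\quad 1-\tau_j=(1-\gamma_j)^2,\quad \gamma_j=\frac{1-\beta}{5((1+4\cdot2^j)n+1)}.$$
The method of [6] has $\varphi(t)=t$ and $\tau_j=(1-\alpha)/((1+4\cdot2^j)n+1)$. Both satisfy (2.3).

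Let $N(M)$ be the supremum, over all $\mathbf q$ and all starting points in $\mathcal D(\alpha)$, of the number of iterations needed to halve $\mu$. For the method of [8] with fixed $\beta$, Theorem 6.1 of that paper gives
$$N(M)=O\big((1+\hat\kappa(M))\,n\big). \tag{2.4}$$

Let $D$ be a positive diagonal matrix. The map $(\mathbf x,\mathbf s)\mapsto(D^{-1}\mathbf x,D\mathbf s)$ turns the problem $(M,\mathbf q)$ into $(DMD,D\mathbf q)$, and it preserves products and Newton steps. Moreover, every positive pair is feasible for some $\mathbf q$. In a lower bound we may therefore replace $M$ by any $DMD$, and choose the starting point first and $\mathbf q$ afterwards.

## 3. Reduction to two pairs of variables

Let $M$ be sufficient. The pairs with $\mathbf z=DMD\mathbf y$ also satisfy (2.1) with $\kappa=\hat\kappa(M)$. Since $4y_iz_i\le(y_i+z_i)^2$, they obey
$$\|\mathbf y-\mathbf z\|^2=\|\mathbf y+\mathbf z\|^2-4\mathbf y^T\mathbf z\le(1+4\hat\kappa(M))\|\mathbf y+\mathbf z\|^2. \tag{3.1}$$
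Thus $H_D=(I-DMD)(I+DMD)^{-1}$ exists, and $\mathbf z=DMD\mathbf y$ is equivalent to $\mathbf y-\mathbf z=H_D(\mathbf y+\mathbf z)$. By (3.1), the closure $\mathcal H$ of the set of all $H_D$ is compact.

The norm estimate in the next lemma is a Cayley-transform version of [11, Theorem 1.1]. The normal form is a quantitative relative of the theorem of Cottle and Guu [15], by which sufficiency can be tested on the principal $2\times2$ submatrices of the principal pivotal transforms.

**Lemma 3.1.** *Let $M$ be sufficient, with $n\ge3$ and $1+4\hat\kappa(M)\ge n^2$. After a permutation of the indices, $\mathcal H$ contains a block diagonal matrix*
$$H^*=\begin{pmatrix}0&\lambda/h\\ \pm h&0\end{pmatrix}\oplus\operatorname{diag}(\pm1,\dots,\pm1),\qquad |\lambda|\le1,\quad h\ge\frac{\sqrt{1+4\hat\kappa(M)}}{n}.$$

**Proof.** A change of $D_{kk}$ acts on $(y_k+z_k,\,y_k-z_k)$ by the matrix $(1-u^2)^{-1/2}\begin{pmatrix}1&u\\u&1\end{pmatrix}$, and every $u\in(-1,1)$ occurs. Suppose $1+uH_{kk}=0$ for some $H=H_D$. Then the pair whose sum $\mathbf y+\mathbf z$ is the $k$th unit vector is sent to a nonzero pair with sum $\mathbf 0$, contradicting (3.1). Hence $|H_{kk}|\le1$ on $\mathcal H$.

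Solving for the new variables shows that $\mathcal H$ is invariant under the maps $H\mapsto H'$ given, for $i,j\ne k$, by
$$H'_{ij}=H_{ij}-\frac{uH_{ik}H_{kj}}{1+uH_{kk}},\qquad H'_{kk}=\frac{u+H_{kk}}{1+uH_{kk}},\qquad (H'_{ik},H'_{kj})=\frac{\sqrt{1-u^2}}{1+uH_{kk}}\,(H_{ik},H_{kj}). \tag{3.2}$$

Let $h$ be the largest absolute value of an off-diagonal entry of a matrix in $\mathcal H$. Every matrix in $\mathcal H$ has norm at most $K=1+(n-1)h$. Given $\mathbf z=M\mathbf y$, choose $D$ so that the scaled pair has $|y_i|=|z_i|$ when $y_iz_i\neq0$, and has both entries arbitrarily small otherwise. In the limit, $\|\mathbf y-\mathbf z\|\le K\|\mathbf y+\mathbf z\|$ becomes (2.1) with $K^2$ in place of $1+4\kappa$. So $K^2\ge1+4\hat\kappa(M)\ge n^2$. This gives $h\ge1$ and $nh\ge K$, which is the claimed bound on $h$.

Now take $H\in\mathcal H$ with $|H_{21}|=h$, and treat $k=3,\dots,n$ in turn.

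- If $|H_{kk}|=1$, let $u\to-H_{kk}$ in (3.2). Boundedness of $\mathcal H$ shows that row and column $k$ already vanish off the diagonal.
- If $|H_{kk}|<1$, then $H_{2k}H_{k1}=0$, since otherwise a small $u$ would increase $|H_{21}|$. Letting $u\to1$ keeps $H_{21}$, clears row and column $k$ off the diagonal, and gives $H_{kk}=1$. Rows and columns cleared earlier do not change.

For $k=1,2$, maximality of $|H_{21}|$ means that $\sqrt{1-u^2}/(1+uH_{kk})$ is largest at $u=0$. Hence $H_{11}=H_{22}=0$. Finally, $k=1$ and $u\to1$ give $H'_{22}=-H_{21}H_{12}$, so $|H_{21}H_{12}|\le1$. $\square$

Exchanging the names of $x_i$ and $s_i$ changes the sign of row $i$ of $H$ and does not affect the algorithm. So we take all signs $\pm$ to be $+$.

The *limit problem* is obtained by replacing the first equation of (2.2) with $\Delta\mathbf x-\Delta\mathbf s=H^*(\Delta\mathbf x+\Delta\mathbf s)$. Its directions are
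$$\begin{aligned}
(\Delta x_1,\Delta s_1)&=(F+\lambda G,\ F-\lambda G),\\
(\Delta x_2,\Delta s_2)&=h\,(G+F,\ G-F),\\
(\Delta x_k,\Delta s_k)&=(a_k/s_k,\ 0)\qquad(k\ge3),
\end{aligned} \tag{3.3}$$
where
$$(x_1+s_1)F-\lambda(x_1-s_1)G=a_1,\qquad (x_2+s_2)G-(x_2-s_2)F=a_2/h. \tag{3.4}$$
The determinant of (3.4) is positive at every positive point. Therefore the directions for $H_D$ converge to these as $H_D\to H^*$, uniformly on compact sets of positive points and right-hand sides.

## 4. A lower bound that is linear in the handicap

We construct a run in which the corrector almost exactly undoes the predictor. This happens when the current estimate of the handicap is barely large enough for the corrector to succeed. The main point is that this situation sustains itself, so that no further doubling takes place.

Put $\delta=1/h$. In this section, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$ and $\varphi$, and $\delta$ is assumed small enough in terms of them. Until Theorem 4.6 we work with the limit problem.

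### 4.1. Newton steps

Consider points of the form
$$(x_1,s_1)=(1+\delta f+\lambda\delta g,\ 1+\delta f-\lambda\delta g),\quad (x_2,s_2)=(g+f,\ g-f),\quad (x_k,s_k)=(w_3,1)\ \ (k\ge3).$$
We use $z=(f,g,w_3)$ as coordinates. By (3.3), both kinds of steps preserve this form. A step of length $\theta=\delta^2t$ acts by
$$f\mapsto f+\delta tF,\qquad g\mapsto g+\delta tG,\qquad w_i\mapsto w_i+\delta^2(ta_i+t^2v_i), \tag{4.1}$$
where $v_1=\delta^2(F^2-\lambda^2G^2)$, $v_2=G^2-F^2$, $v_k=0$ for $k\ge3$, and
$$2(1+\delta f)F-2\lambda^2\delta gG=a_1,\qquad 2gG-2fF=\delta a_2 .$$

On the domain $g>|f|$, $w_3>0$, these quantities and the means $\mu,\bar a,\bar v$ are smooth functions of $z$, $\delta$, $\lambda\in[-1,1]$ and $1/n\in[0,1/3]$, for $\delta$ near $0$ and including $\delta=0$. All points below lie in a compact subset of the domain that depends only on $\alpha$ and $\varphi$. This makes our estimates uniform in $n$ and $\lambda$. At $\delta=0$ we have
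$$w_1=1,\qquad F=a_1/2,\qquad v_1=0,\qquad v_2=-F^2w_2/g^2. \tag{4.2}$$
In particular, $\bar v<0$ whenever $|a_1|\ge c$.

A *boundary point* is a point with $w_2=\alpha\mu$, $|f|\le1$ and $1\le\mu\le\mu_{\max}:=\min\{2,\alpha^{-1/2}\}$. It is determined smoothly by $(f,\mu)$, because $g=\sqrt{f^2+\alpha\mu}$ and $w_3=(n\mu-w_1-w_2)/(n-2)$. At such a point
$$w_1,w_3\ge1-O(\delta),\qquad \alpha\mu\le\sqrt\alpha<1. \tag{4.3}$$

### 4.2. Predictor step

**Lemma 4.1.** *Let $z$ be a boundary point, $0<\tau\le1/2$ and $\Gamma=\tau/\delta^2$. The predictor step in $\mathcal D((1-\tau)\alpha)$ is stopped by the index 2 alone, at the positive root $t_p$ of*
$$(1-\delta^2t)\,\Gamma\alpha\mu=t^2\big((1-\tau)\alpha\bar v-v_2\big). \tag{4.4}$$
*Its endpoint satisfies $z^p=z+O(\sqrt\tau)$ and*
$$\mu(z^p)=\frac{\mu}{m(\tau)}+O(\delta),\qquad m(\tau)=1+\frac{\alpha\tau}{n-\alpha}.$$

**Proof.** By (4.1), the value of $w_2-(1-\tau)\alpha\mu$ after the step is $\delta^2$ times the left side of (4.4) minus its right side. By (4.2), the coefficient of $t^2$ in (4.4) is at least $c$. So there is a unique positive root, it is simple, and $\delta t_p=O(\sqrt\tau)$.

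For $t\le t_p$, the products $w_1,w_3$ change by $O(\delta)$ and $\mu$ does not increase. By (4.3), the other inequalities remain strict. Also $\mu\ge1/2$ and $w_2\ge\alpha/4$, so the segment stays positive. Comparing the sums of the products at its two ends gives $(n-(1-\tau)\alpha)\,\mu(z^p)=(n-\alpha)\mu+O(n\delta)$. $\square$

### 4.3. Corrector step

With $\mathbf a$ and $\mathbf v$ belonging to the corrector direction, define
$$A=a_2-\alpha\bar a,\qquad B=\alpha\bar v-v_2,\qquad \Psi=4\alpha\mu B/A^2 .$$
At the points $z$ and $z^p$ of Lemma 4.1 we have $w_2\le\alpha\mu$, hence $A\ge a_2\ge c$. Put
$$E=\Gamma\alpha\,\mu(z^p),\qquad \xi=1-\Gamma\,\Psi(z^p).$$

**Lemma 4.2.** *In the setting of Lemma 4.1, suppose that the corrector at $z^p$ has $|a_1|\ge c$. If $\xi<0$, the iteration is rejected. If $\xi>0$, it is accepted with*
$$t_c=\sqrt{\frac EB}\ \frac{1+\sqrt\xi}{\sqrt{1-\xi}},$$
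*where $B$ is evaluated at $z^p$, and the new point has $w_2=\alpha\mu$. In both cases, sufficiently small perturbations of $H^*$ and of the current point in $\mathbb R^{2n}$ leave the decision unchanged and move the new point continuously.*

**Proof.** By (4.2), $B\ge c$. By (4.1), the inequality $w_2\ge\alpha\mu$ along the ray reads
$$At-Bt^2\ge E .$$
Its discriminant is $A^2\xi$, so it has no solution if $\xi<0$.

If $\xi>0$, its solutions form the interval with endpoints $A(1\pm\sqrt\xi)/(2B)$. These are positive and $O(1)$. On this interval the point is within $O(\delta)$ of $z^p$, so it is positive and satisfies the other inequalities strictly. The derivative of $\mu$ there is $\delta^2(\bar a+2t\bar v)<0$. Thus the right endpoint is chosen, and it equals $t_c$.

Both steps are decided by simple roots and by strict inequalities on compact intervals, or by a negative discriminant. This proves the last statement. $\square$

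### 4.4. Analysis of the iterations

At $\delta=0$, the products at a boundary point do not depend on $f$. There (4.2) gives
$$\Psi=\frac{R(\mu)}{1+f^2/(\alpha\mu)},\qquad R(\mu)=\Big(1-\frac\alpha n\Big)\alpha\mu\,\frac{a_1^2}{A^2},\qquad a_1=\mu\,p(1/\mu). \tag{4.5}$$

**Lemma 4.3.** *There are constants $1<\mu_a<\mu_b<\mu_{\max}$ with the following property. If $h^2\ge Cn$, then there are an index $J$ and $\mu^*\in[\mu_a,\mu_b]$ such that $\tau_Jh^2=1/R(\mu^*)$ and $R'(\mu^*)\ge R(\mu^*)$.*

**Proof.** Since $p(1)=0$ and $p'(1)=-1$, the function $R$ is $(\mu-1)^2$ times a smooth positive function of $\mu$ and $1/n$. So we can choose $\mu_b$, and then $\mu_a$, such that $R'\ge R$ on $(1,\mu_b]$ and $R(\mu_b)\ge2R(\mu_a)$ for all $n\ge3$.

By (2.3), the sequence $\tau_jh^2$ starts above $1/R(\mu_a)$ and tends to zero with ratios at most 2. Hence it meets the interval $[1/R(\mu_b),1/R(\mu_a)]$. $\square$

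From now on $\Gamma=\tau_Jh^2$, so $c\le\Gamma\le C$. Treating $\Gamma$ as one more parameter, with $\tau=\delta^2\Gamma$, we see from (4.4) that $t_p$ and $\xi$ are smooth up to $\delta=0$, where $z^p=z$. Therefore
$$\xi(f,\mu)=1-\frac{R(\mu)}{R(\mu^*)\,(1+f^2/(\alpha\mu))}+O(\delta), \tag{4.6}$$
and this estimate may be differentiated in $f$ and $\mu$.

Let $\eta>0$ be a small constant, and let $\delta$ be small in terms of $\eta$. On the box $|f|\le3\eta$, $|\mu-\mu^*|\le\eta$, we obtain
$$|\xi|\le\tfrac14,\qquad \partial_\mu\xi\le-\tfrac12,\qquad |\partial_f\xi|\le C\eta. \tag{4.7}$$
The constants in (4.7) and in the next lemma do not depend on $\eta$.

**Lemma 4.4.** *Let $(f,\mu)$ be a boundary point with $|f|\le2\eta$, $|\mu-\mu^*|\le2\eta^3$ and $\xi(f,\mu)>0$. The iteration with $j=J$ is accepted, and the new boundary point satisfies*
$$-C\delta^2\le f^+-f\le C\delta,\qquad c\delta^2\le\mu-\mu^+\le C\delta^2,\qquad \xi(f^+,\mu^+)>0 .$$

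**Proof.** Here $\mu(z^p)\ge1+c$, so the corrector has $a_1\ge c$ and Lemma 4.2 applies. Both $t_p$ and $t_c$ lie between positive constants. By (4.1), the predictor lowers $\mu$ by at least $c\delta^2$, the corrector does not raise it, and each changes it by $O(\delta^2)$.

Let $F_p<0$ and $F_c>0$ be the values of $F$ in the two steps. Put $\omega=(1-\alpha/n)w_2/g^2$. At $\delta=0$, (4.2) and (4.4) give
$$t_pF_p=-\sqrt{E/\omega},\qquad \sqrt{E/B}\,F_c=\sqrt{E/\omega}.$$
The sum of these two smooth functions is therefore $O(\delta)$. Consequently
$$f^+-f=\delta(t_pF_p+t_cF_c)=\delta\sqrt{\frac EB}\,F_c\left(\frac{1+\sqrt\xi}{\sqrt{1-\xi}}-1\right)+O(\delta^2).$$
Since $0<\xi\le1/4$, this yields
$$-C\delta^2\le f^+-f\le C(\delta\sqrt\xi+\delta^2).$$

Both points lie in the box of (4.7). The mean value theorem gives
$$\xi(f^+,\mu^+)\ge\xi-C\eta(\delta\sqrt\xi+\delta^2)+c\delta^2\ge\Big(c-C\eta-\frac{C^2\eta^2}4\Big)\delta^2,$$
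where the second inequality follows by minimizing over $\sqrt\xi$. The last expression is positive for small $\eta$. $\square$

It remains to make the doubling stop exactly at $J$.

**Lemma 4.5.** *For a sufficiently small fixed $\eta$, there is $\mu^0\in[\mu^*+\eta^3,\mu^*+2\eta^3]$ such that $\xi(-\eta,\mu^0)>0$, and such that from the boundary point $(-\eta,\mu^0)$ every $j<J$ leads to the case $\xi<0$ of Lemma 4.2.*

**Proof.** By (4.6), $\xi(-\eta,\mu^0)\ge c\eta^2-C\eta^3-O(\delta)>0$ on the whole interval. Fix $\eta$. From here on the constants may depend on it.

Since $m(\tau_j)-1\le(2/3)^j$, only a bounded number of the values $m(\tau_j)$ exceed $(1+\mu_a)/2$. So we can choose $\mu^0$ at distance at least $c$ from all $m(\tau_j)$. By Lemma 4.1, for every $j$ the predicted point has $|\mu-w_1|\ge c$. Hence its corrector has $|a_1|\ge c$, and $\Psi(z^p)\ge c_0$ for a constant $c_0>0$.

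Let $j<J$ and $\Gamma_j=\tau_jh^2$, so that $\Gamma_j\ge\frac32\Gamma$. We must show that $\Gamma_j\Psi(z^p)>1$. This is immediate if $\Gamma_j>1/c_0$. Otherwise $\tau_j=O(\delta^2)$ and $z^p=z+O(\delta)$. Then (4.7) gives $\Gamma_j\Psi(z^p)\ge\frac32\big(\frac34-O(\delta)\big)>1$. $\square$

**Theorem 4.6.** *Let $\alpha\in(0,1)$, let $\varphi$ be as in Section 2, and assume (2.3). There are $c,C>0$, depending only on $\alpha$ and $\varphi$, such that every sufficient matrix of order $n\ge3$ with $\hat\kappa(M)\ge Cn^3$ satisfies*
$$N(M)\ge c\,\frac{\hat\kappa(M)}{n^2}.$$

**Proof.** Lemma 3.1 gives $h^2\ge4\hat\kappa(M)/n^2\ge4Cn$. For large $C$, all the lemmas above apply. Run the limit problem from the point of Lemma 4.5. After $J$ rejections we have $j=J$.

Let $C_1$ be the upper constant of Lemma 4.4 and $K=\lfloor\eta^3/(2C_1\delta^2)\rfloor$. We claim that the next $K$ iterations are accepted, and that their results are boundary points with
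$$\xi>0,\qquad \mu^*+\eta^3/2\le\mu\le\mu^0,\qquad -2\eta\le f<0 .$$
By induction, everything except $f<0$ follows from Lemma 4.4. If $f$ became nonnegative for the first time, it would be at most $C_1\delta$. Then (4.6) and (4.7) would give $\xi\le-\eta^3/4+O(\delta)<0$, a contradiction. This proves the claim. Throughout these iterations $\mu>\mu_a>1\ge\mu^0/2$.

This run has finitely many iterations, and each is stable by Lemma 4.2. If $H_D$ is close enough to $H^*$, the run for $DMD$ from the same starting point makes the same decisions and also keeps $\mu>\mu^0/2$. Hence $N(M)\ge K+1\ge ch^2$. $\square$

Combining this with (2.4), we obtain the answer to our question.

**Corollary 4.7.** *Consider Algorithm 2 of [8] with fixed $\beta$. For every sufficient matrix with $n\ge3$ and $\hat\kappa(M)\ge Cn^3$,*
$$c\,n^{-2}\le N(M)/\hat\kappa(M)\le Cn .$$
*On any family of sufficient matrices of order at least 3, $N(M)$ is bounded by a polynomial in $n$ if and only if $\hat\kappa(M)$ is.*

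## 5. Starting from the central path

The starting point in Theorem 4.6 is not central, and the proof uses the exact rules of Algorithm PC. In this section we give a weaker bound that starts on the central path and needs only one large step.

An *admissible step* is a step of any length $\theta\ge0$ along (2.2) with
$$\mathbf a=\nu\mathbf e-\mathbf w\qquad\text{or}\qquad\mathbf a=\sqrt{\nu\mathbf w}-\mathbf w,\qquad 0\le\nu\le\mu .$$
In both cases
$$a_i\le-(w_i-\mu)/2\quad\text{whenever }w_i\ge\mu. \tag{5.1}$$
A *large-step sequence* in $\mathcal D(\rho)$ is a sequence $z^0,z^1,\ldots$ of points of $\mathcal D(\rho)$ with two properties. The point $z^0$ ends the longest predictor segment in $\mathcal D(\rho)$ from a given central point. Each later point arises from the previous one by an admissible step.

Suppose Algorithm PC starts at a central point, with $\varphi(t)=t$ or $\sqrt t$. The predicted and corrected points of its accepted iterations form such a sequence. Here $\rho=(1-\tau_j)\alpha\in[\alpha/2,\alpha]$, where $j$ belongs to the first accepted iteration. The same is true when the estimate of the handicap is fixed, as in Algorithm 1 of [8].

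Write $b_i=\Delta s_i-\Delta x_i$. The second equation of (2.2) gives
$$\Delta x_i=\frac{a_i-x_ib_i}{x_i+s_i},\qquad \Delta x_i\Delta s_i=\frac{a_i^2+a_i(s_i-x_i)b_i-w_ib_i^2}{(x_i+s_i)^2}\ge-\frac{b_i^2}4. \tag{5.2}$$
For a fixed index $m$, a step changes the slack $\psi=w_m-\rho\mu$ by
$$\theta(a_m-\rho\bar a)+\theta^2\Big(\Delta x_m\Delta s_m-\frac\rho n\Delta\mathbf x^T\Delta\mathbf s\Big). \tag{5.3}$$

**Lemma 5.1.** *Let $z^0,\dots,z^K\in\mathcal D(\rho)$ with $\psi(z^0)=0$, and let $c_1,c_2>0$. If $\psi(z^{k+1})-\psi(z^k)\le c_1d_k-c_2d_k^2$ with $d_k\ge0$ for all $k<K$, then $\sum_{k<K} d_k\le c_1K/c_2$.*

**Proof.** Since $\psi(z^K)\ge0$, the Cauchy–Schwarz inequality gives $c_2(\sum d_k)^2\le Kc_2\sum d_k^2\le Kc_1\sum d_k$. $\square$

**Theorem 5.2.** *Let $\alpha\in(0,1)$. There are $c,C>0$, depending only on $\alpha$, with the following property. For every sufficient matrix with $n\ge3$ and $\hat\kappa(M)\ge Cn^6$, there are $\mathbf q$ and a central point with $\mu=1$ such that every large-step sequence from it in $\mathcal D(\rho)$, $\alpha/2\le\rho\le\alpha$, satisfies $\mu(z^k)>1/2$ for all $k\le c\sqrt{\hat\kappa(M)}/n^2$.*

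**Proof.** Let $\eta=(1-\alpha)/(20n)$. By Lemma 3.1, we may assume that $h\eta^2$ exceeds any prescribed constant. Let $\mathcal R$ be the compact set of positive pairs with
$$|x_i-1|,\,|s_i-1|\le\eta\ \ (i\ne2),\qquad \alpha/4\le w_2\le(1+\alpha)/2,\qquad |x_2-s_2|\le3 .$$
On $\mathcal R$ we have $1/2<\mu\le1-7\eta$ and $w_1\ge1-2\eta$. So every admissible step has $\|\mathbf a\|_\infty\le2$ and, by (5.1), $a_1\le-2\eta$.

Eliminating $G$ from (3.4) gives
$$\Big(x_1+s_1-\lambda(x_1-s_1)\frac{x_2-s_2}{x_2+s_2}\Big)F=a_1+\frac{\lambda(x_1-s_1)a_2}{h(x_2+s_2)} .$$
The bracket lies in $[1,3]$, and the last term is at most $\eta$ in absolute value. Thus $\eta/3\le|F|\le3$ and $|G|\le4$. By (3.3) and compactness, we can fix $D$ such that all admissible directions for $DMD$ on $\mathcal R$ satisfy
$$|b_2|\ge h\eta/2,\qquad |\Delta x_i|,|\Delta s_i|\le8\quad(i\ne2). \tag{5.4}$$
We also require that $|(H_D\mathbf e)_2|\ge2h/3$ and that the other entries of $H_D\mathbf e$ are at most 2 in absolute value.

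Start at $\mathbf x=\mathbf s=\mathbf e$ and take $m=2$. Along the first predictor step,
$$w_i=(1-\theta/2)^2-\theta^2(H_D\mathbf e)_i^2/4 .$$
So the index 2 stops it, before $\theta|(H_D\mathbf e)_2|$ reaches 2. At $z^0$ we therefore have $\psi=0$ and $|x_2-s_2|<2$, and the other variables are within $5/h\le\eta/2$ of 1.

For a step from $\mathcal R$, put $d=\theta|b_2|$, so that $\theta\le2d/(h\eta)$. By (5.2)–(5.4), the step changes $\psi$ by at most $4\theta-c_2d^2$, where $c_2>0$ depends only on $\alpha$.

Suppose that $z^0,\dots,z^{K-1}\in\mathcal R$ and $0\le K\le c_2h\eta/8$. Lemma 5.1 gives $\sum d_k\le1$, hence $\sum\theta_k\le2/(h\eta)\le\eta/16$. At $z^K$ it follows that $|x_2-s_2|\le3$, that the other variables are within $\eta$ of 1, and that $0\le\psi\le\eta$. Since $1/2<\mu\le\max\{w_2,1+3\eta\}$ and $w_2=\rho\mu+\psi$, we get $\alpha/4\le w_2\le\alpha+4\eta$. So $z^K\in\mathcal R$. Induction and the bound on $h$ in Lemma 3.1 finish the proof. $\square$

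## 6. The test problem with Csizmadia's matrix

So far we have chosen $\mathbf q$ ourselves. We now turn to the instance used in [8, Section 7]. The matrix has ones on the diagonal, $-1$ below it and zeros above it. Moreover, $\mathbf q=\mathbf e-M\mathbf e$, and the start is $\mathbf x=\mathbf s=\mathbf e$.

Put $r_i=s_i-x_i$, $\sigma_i=x_i+s_i$ and $\ell_i=1+x_i/\sigma_i$. Feasibility and (5.2) give
$$r_i=\sum_{j<i}(1-x_j),\qquad b_1=0,\qquad b_{i+1}=b_i-\Delta x_i=\ell_ib_i-a_i/\sigma_i. \tag{6.1}$$

**Theorem 6.1.** *Let $n\ge100$ and $1/200\le\rho\le1/2$. On this instance, every large-step sequence in $\mathcal D(\rho)$ satisfies $\mu(z^k)\ge0.93$ for all $k\le\rho\,(3/2)^n/(16000\,n)$.*

**Proof.** Take $m=n$ in the definition of $\psi$, and let
$$\mathcal R=\{(\mathbf x,\mathbf s)\in\mathcal D(\rho):\ \mathbf w\le\mathbf e,\ \ r_n\le3,\ \ w_n\le3/4\}.$$
The first predictor direction has $b_i=(3/2)^{i-1}-1$, and along it $w_i=(1-\theta/2)^2-\theta^2b_i^2/4$. So the index $n$ stops it, while $r_n=\theta b_n<2$. Hence $z^0\in\mathcal R$ and $\psi(z^0)=0$.

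*Points of $\mathcal R$.* If $r_i\ge0$, then $x_i^2\le w_i\le1$. By induction, $\mathbf x\le\mathbf e$ and $0\le r_i\le3$ for all $i$. Moreover, $n\mu\ge\sum_{j<n}x_j^2\ge n-1-2r_n$. Together with $\sigma_i^2=r_i^2+4w_i$, this gives
$$0.93\le\mu\le1-\frac1{4n},\qquad \frac18\le2\sqrt{w_i}\le\sigma_i\le\sqrt{13}. \tag{6.2}$$

Since $s_i\le1/x_i$, we have $r_i/\sigma_i\le(1-x_i^2)/(1+x_i^2)\le\frac43(1-x_i)$. Thus $\sum_{i<n}r_i/\sigma_i\le4$. Now $\ell_i=\frac32\big(1-r_i/(3\sigma_i)\big)$, and $1-t/3\ge(2/3)^t$ on $[0,1]$. So the products $P_j=\prod_{j\le i<n}\ell_i$ satisfy
$$\max\{1,(3/2)^{n-j-4}\}\le P_j\le(3/2)^{n-j}. \tag{6.3}$$
Also $r_{i+1}-\ell_ir_i=(\sigma_i-2w_i)/\sigma_i\ge0$, whence $r_j\le3/P_j$. For $j\le n/2$ it follows that
$$w_j\ge x_j^2\ge1-2r_{j+1}\ge1-6\,(3/2)^{5-n/2}\ge1-\frac1{8n}.$$

*Steps from $\mathcal R$.* Every admissible step has $\|\mathbf a\|_\infty\le1$. By (5.1), it has $a_j\le-1/(16n)$ for $j\le n/2$. The recursion (6.1) gives
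$$b_n=P_ib_i-\sum_{i\le j<n}P_{j+1}\,a_j/\sigma_j. \tag{6.4}$$
Taking $i=1$ and using $\sigma_1\le2$, we obtain
$$b_n\ge\frac{(3/2)^{n-6}}{32n}-16\,(3/2)^{n/2}\ge\Lambda:=\frac{(3/2)^n}{400n}\ge10^9n^2 .$$
Equation (6.4) also gives $|b_i|\le b_n/P_i+8n$. By (6.3), $\sum_iP_i^{-2}\le5.8$, and so $\sum_ib_i^2\le6b_n^2$. From (5.2) and (6.2) we conclude that
$$-\frac\rho n\Delta\mathbf x^T\Delta\mathbf s\le0.015\,\rho\,b_n^2,\qquad \Delta x_n\Delta s_n\le64(1+3b_n)-\frac{0.93\rho}{13}b_n^2\le-0.07\,\rho\,b_n^2 .$$
The step increases $r_n$ by $d=\theta b_n$, and $\theta\le d/\Lambda$. By (5.3), it changes $\psi$ by at most $2d/\Lambda-\rho d^2/20$.

*Induction.* Let $z^0,\dots,z^{K-1}\in\mathcal R$ and $K\le\rho\Lambda/40$. Lemma 5.1 gives $\sum d_k\le1$. Hence $z^K$ has $r_n\le3$ and $\psi\le2/\Lambda$, and the last steplength is at most $1/\Lambda$.

By the inequality of arithmetic and geometric means, the last step satisfies
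$$\sqrt{w_i^+}\le\sqrt{w_i}+\frac{\theta a_i}{2\sqrt{w_i}} .$$
If $a_i\le0$, then $w_i^+\le w_i\le1$. If $a_i>0$, then $w_i<\mu$, and (6.2) bounds the right side by $1-1/(8n)+8/\Lambda<1$. Thus $\mathbf w\le\mathbf e$ at $z^K$, and $w_n=\rho\mu+\psi\le3/4$. So $z^K\in\mathcal R$, and (6.2) proves the theorem. $\square$

Each iteration contributes at most two steps, which gives the following.

**Corollary 6.2.** *Let $n\ge100$, $1/100\le\alpha\le1/2$, and $\varphi(t)=t$ or $\sqrt t$. On this instance, Algorithm PC needs more than $\alpha\,(3/2)^n/(64000\,n)$ iterations to reach $\mu<0.93$.*

The experiments in [8] use $\beta=0.1$, that is, $\alpha=0.01$ for $\varphi(t)=\sqrt t$. The corollary then gives more than $10^8$ iterations for $n=100$ and more than $10^{60}$ for $n=400$. The reported counts are 24 and 82. That implementation solves the corrector's line search only approximately, so the corollary does not apply to it directly. It shows, however, that these counts do not describe the algorithm as stated.

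The instance itself is easy for the same directions in the same neighbourhood, if the steps are short. The following argument is in the spirit of Monteiro, Adler and Resende [16].

**Proposition 6.3.** *Let $\alpha,\varepsilon\in(0,1)$ and $L=\log(2n^2/(\alpha\varepsilon))$. On this instance, at most $8nL^2/\log(1/\alpha)$ predictor steps of suitable lengths reach $\mathbf x^T\mathbf s\le\varepsilon$, with all iterates in $\mathcal D(\alpha)$.*

**Proof.** For $\mathbf a=-\mathbf w$, (6.1) gives $b_i\ge0$. So $\mathbf x$ decreases, $x_i\le s_i\le n$, and $y_i:=-\Delta x_i/x_i=(s_i+b_i)/\sigma_i\ge1/2$.

Put $\eta=\log(1/\alpha)/(8L)\le1/8$ and take $\theta=\eta/\max_iy_i$. Then $w_i^+/w_i=1-\theta+\theta^2y_i(1-y_i)$. Since $|1-y_i|\le y_i$,
$$\big|\log(w_i^+/w_i)-\log(1-\theta)\big|\le2\eta\,\theta y_i\le2\eta\log(x_i/x_i^+).$$
A step from a point of $\mathcal D(\alpha)$ with $\mathbf x^T\mathbf s>\varepsilon$ ends with $x_i^+\ge e^{-L}$. Summing over all steps so far gives $\max_iw_i^+/\min_iw_i^+\le e^{4\eta L}\le1/\alpha$, so the new point lies in $\mathcal D(\alpha)$. Each step lowers $\sum_i\log x_i$ by at least $\eta$. Hence there are at most $nL/\eta$ steps. $\square$

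## 7. Conclusions and further research

We have shown that the worst case of the large-step PC IPA of [8] is determined by the handicap of the given matrix, up to a polynomial factor in $n\ge3$. Hence no family of matrices with superpolynomial handicap admits a bound of the form $\mathrm{poly}(n)\log((\mathbf x^0)^T\mathbf s^0/\varepsilon)$ for all right-hand sides and starting points. The usual test problem is no exception, since the first large step already leads to a point from which exponentially many steps are needed.

Several questions remain open. The two bounds of Corollary 4.7 differ by a factor of order $n^3$. We do not know whether the linear lower bound holds for every matrix when the start is central, or when a valid estimate of the handicap is fixed in advance. Our proofs do not cover the convex function $\varphi(t)=t-\sqrt t$. Nor do they cover directions of Ai–Zhang type [17], which give separate steplengths to the positive and negative parts of the right-hand side. Lemma 3.1 does not depend on the algorithm, so it may be useful in these cases as well.
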